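\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{Limits of Approximate Stability in Scheduling Games\\ with Machine-Dependent Priority Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study approximate pure Nash equilibria in scheduling games in which every machine orders its jobs by a list of its own. If the speeds differ by a factor of at most $\rho$, a greedy algorithm finds a $\rho$-approximate equilibrium. We prove that this guarantee is exactly optimal for every $\rho\le 6/5$: for each smaller factor, some game with two speeds has no approximate equilibrium. For additive approximation, with job lengths in $[a,b]$ and speeds in $[s,s']$, we show that the optimal error is exactly $\frac12(b-a)(1/s-1/s')$ whenever $a/b+s/s'\ge1$, and is within a factor of $4$ of this value otherwise. When the speeds are unrestricted, no factor below $11/8$ can be guaranteed, and on unrelated machines no factor below $2$ can. Below either exact threshold, and below the last two bounds, it is NP-hard to distinguish games with an exact equilibrium from games with no approximate one. In all the lower bounds, the number of machines is unrestricted.
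\end{abstract}

\section{Introduction}
In a job-scheduling game, every job is owned by a user who picks a machine so that the job finishes as early as possible. Whether these choices can settle depends on how the machines order their jobs. If all machines follow one priority list, the jobs can choose one after the other, and the outcome is a pure Nash equilibrium (NE).

Ravindran Vijayalakshmi, Schr\"oder and Tamir~\cite{RST} studied related machines that have different lists. They showed that an NE exists if all speeds are equal, if all jobs are equally long, or if there are two machines, but that in general it need not exist. They left open the existence and computation of approximate equilibria.

Their counterexamples for related machines are very close to stable. Each has a profile in which no job can improve by a factor of more than $1.014$. One might therefore hope that their existence theorems extend to all games at a negligible loss. In this paper we show that they do not, and we determine the exact loss for games near the classes of equal speeds and equal lengths.

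\subsection{The Model}
A game has a set of jobs and a set of $m$ machines. Job $i$ has a \emph{length} $p_i>0$. Machine $j$ has a speed $s_j>0$ and a priority list $\pi_j$, which is a linear order of the jobs. The \emph{duration} of $i$ on $j$ is $p_i/s_j$. On \emph{unrelated} machines, the durations are arbitrary positive numbers. Machines are related unless we say otherwise. The \emph{speed ratio} of a game is $\max_j s_j/\min_j s_j$.

A profile $\sigma$ places every job $i$ on a machine $\sigma_i$. The cost $C_i(j,\sigma)$ of job $i$ on machine $j$ is the total duration on $j$ of $i$ and of the jobs that $\sigma$ places on $j$ and that precede $i$ in $\pi_j$. Job $i$ pays $C_i(\sigma)=C_i(\sigma_i,\sigma)$.

\begin{definition}
Let $\alpha\ge1$ and $\epsilon\ge0$. A job $i$ is \emph{$(\alpha,\epsilon)$-stable} in $\sigma$ if $C_i(\sigma)\le\alpha\, C_i(j,\sigma)+\epsilon$ for every machine $j$. A profile is $(\alpha,\epsilon)$-stable if all jobs are.
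\begin{itemize}
\item An \emph{$\alpha$-NE} is an $(\alpha,0)$-stable profile. The \emph{threshold} of a class of games is the infimum of the values $\alpha$ for which every game in the class has an $\alpha$-NE.
\item An \emph{additive $\epsilon$-NE} is a $(1,\epsilon)$-stable profile. The \emph{additive threshold} is defined in the same way.
\end{itemize}
\end{definition}

\subsection{Our Contribution}
Table~\ref{tab:results} lists our bounds. The main results are the lower bounds in its first two rows. They match the guarantees of a simple greedy algorithm. Thus, in these ranges, no method has a better worst-case guarantee, whatever its running time.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l||c|c|}
\hline
Instance class & Error & Threshold\\
\hline\hline
Speed ratio at most $\rho$, where $\rho\le 6/5$ & multiplicative & $=\rho$\\
\hline
Lengths in $[a,b]$, speeds in $[s,s']$, $\frac ab+\frac s{s'}\ge1$ & additive & $=\frac{b-a}2\left(\frac1s-\frac1{s'}\right)$\\
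\hline
Related machines & multiplicative & $\ge 11/8$\\
\hline
Unrelated machines & multiplicative & $\ge 2$\\
\hline
\end{tabular}
\caption{Thresholds for approximate equilibria, with any number of machines.}
\label{tab:results}
\end{table}

$(i)$ With equal speeds an NE exists. With speeds that differ by at most $20\%$, the entire difference may be lost in stability. The proof builds an amplifier in which the choices of tiny jobs control a load that is larger by an arbitrary factor.
$(ii)$ The additive threshold is half the product of the spread of the lengths and the spread of the inverse speeds. It vanishes exactly on the equal-length and equal-speed classes of~\cite{RST}. The condition in the table holds, for example, if lengths and speeds each vary by a factor of at most $2$. Without it, the formula is correct up to a factor of $4$.
$(iii)$ The last two bounds use \emph{traps}, which are machines that become congested whenever a certain job selects them. We do not claim that these two bounds are tight.

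Finally, we show that below each value in the table, deciding whether an approximate equilibrium exists is NP-complete. It remains hard under the promise that the game has either an exact NE or no approximate one.

\subsection{Related Work}
Local scheduling policies were introduced as coordination mechanisms by Christodoulou et al.~\cite{CKN}, and Immorlica et al.~\cite{ILMS} analyzed the standard ones. Correa and Queyranne~\cite{CQ} gave a greedy algorithm that finds an NE for equal speeds and arbitrary lists. The work closest to ours is~\cite{RST}, which also proves that deciding the existence of an exact NE is NP-complete. Its counterexample for unrelated machines has an $8/7$-NE. The model has since been studied for unrelated machines~\cite{CT}, for rank-based utilities~\cite{LT}, and for time-dependent processing times~\cite{BT}. These papers concern exact equilibria. We know of no published lower bounds on the above thresholds beyond those implicit in examples with no exact NE.

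For congestion games, Skopalik and V\"ocking~\cite{SV} and Christodoulou et al.~\cite{CGGPW} obtained negative results on approximate equilibria by simulating circuits with players whose best response wins by a wide margin. We adopt this idea. Their constructions rely on strategies that consist of several resources and on steep cost functions. Here a job uses one machine and costs are linear, so signals lose strength, and the main task is to restore it. We also use two ideas from~\cite{RST}. The first is that a short job can lower the load of a machine by driving a longer job away. The second is that an unstable game yields a hardness proof once one of its jobs is given an escape route.

\section{Approximate Equilibrium Existence and Computation}
The following algorithm treats all jobs as having the same length $z\ge0$ when it selects a machine. For equal speeds it is the greedy algorithm of~\cite{CQ}. For unit jobs and $z=1$ it is Algorithm~1 of~\cite{RST}.

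\begin{algorithm}[H]
\caption{Greedy assignment with reference length $z$}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\ell_j=0$ for every machine $j$.
\WHILE{some job is unassigned}
\STATE Select a machine $j$ that minimizes $(\ell_j+z)/s_j$.
\STATE Place on $j$ the unassigned job $i$ that comes first in $\pi_j$, and add $p_i$ to $\ell_j$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
If the speed ratio is at most $\rho$, Algorithm~\ref{alg} with $z=0$ returns a $\rho$-NE. If the lengths lie in $[a,b]$ and the speeds in $[s,s']$, then with $z=(a+b)/2$ it returns an additive $\epsilon^*$-NE, where $\epsilon^*=\frac12(b-a)(1/s-1/s')$.
\end{theorem}
\begin{proof}
Consider the loads just before job $i$ is placed on machine $j$. Every job already on a machine $k$ precedes $i$ in $\pi_k$, and every job placed on $j$ later follows $i$ in $\pi_j$. Hence $C_i(\sigma)=(\ell_j+p_i)/s_j$ and $C_i(k,\sigma)\ge(\ell_k+p_i)/s_k$. By the choice of $j$,
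\[
C_i(\sigma)-C_i(k,\sigma)\le(p_i-z)(1/s_j-1/s_k).
\]
For $z=0$, the right-hand side is at most $(\rho-1)p_i/s_k\le(\rho-1)C_i(k,\sigma)$. For $z=(a+b)/2$, it is at most $\epsilon^*$.
\end{proof}

\section{Tight Lower Bounds}
We describe our examples as \emph{restricted games}. In such a game, a list may omit jobs, and a job can only use the machines that list it, of which there is at least one. In addition, machine $j$ has a \emph{release time} $r_j\ge0$, which is added to every cost on $j$. Release times are $0$ unless specified. We first show that both features can be removed.

\begin{lemma}\label{lem:convert}
Let $\alpha\ge1$ and $\epsilon\ge0$. For every restricted game $H$ there is an ordinary game $G$ on the same machines such that:
\begin{enumerate}
\item If $H$ has an NE, then so does $G$.
\item If $G$ has an $(\alpha,\epsilon)$-stable profile, then so does $H$.
\end{enumerate}
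If the lengths in $H$ lie in $[a,b]$, and every $r_js_j$ is a sum of numbers from $[a,b]$, then the lengths in $G$ can be taken in $[a,b]$.
\end{lemma}
\begin{proof}
Replace each positive release time $r_j$ by one or more jobs of total length $r_js_j$, which head $\pi_j$ and are listed nowhere else. Suppose that there are now $n$ jobs, of maximum length $p$. All costs are at most $T=np/s_{\min}$. Choose integers $k<K$ with
\[
kp/s_{\max}\ge\alpha T+\epsilon
\qquad\text{and}\qquad
Kp/s_{\max}>\alpha(T+kp/s_{\min})+\epsilon .
\]
Add $mK$ \emph{fillers} of length $p$. Every list of $G$ consists of the original list, then the fillers in one common order, and then the omitted jobs.

Suppose that all fillers are $(\alpha,\epsilon)$-stable. Some machine holds at least $K$ fillers, and the last of them pays at least $Kp/s_{\max}$. On a machine with fewer than $k$ fillers it would pay at most $T+kp/s_{\min}$. So every machine holds at least $k$ fillers. Consequently, an original job has cost more than $\alpha T+\epsilon$ on a machine that omitted it, and at most $T$ on a machine that listed it.

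Thus, in an $(\alpha,\epsilon)$-stable profile of $G$, all original jobs are on machines that listed them. Their costs on such machines are the same as in $H$, which proves~2. For~1, take an NE of $H$ and let the fillers choose best responses in their common order. No filler is delayed by a later one, so all fillers are stable. By the previous paragraph, the profile is an NE.
\end{proof}

The number of fillers is $O(mn)$ when $\alpha$, $\epsilon/p$ and the speed ratio are bounded. For unrelated machines without release times, the same two conclusions follow by appending the omitted jobs to each list with a sufficiently large duration.

\subsection{Additive Approximation}
We begin with the additive bound, whose construction is simpler. A single bit travels around a ring of machines and is negated once.

\begin{theorem}\label{thm:add}
Let $0<a<b$ and $0<s<s'$ satisfy $a/b+s/s'\ge1$. For every $0\le\epsilon<\epsilon^*=\frac12(b-a)(1/s-1/s')$, there is a game with lengths in $[a,b]$ and speeds in $\{s,s'\}$ that has no additive $\epsilon$-NE.
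\end{theorem}
\begin{proof}
By scaling, assume that $b=s=1$, and let $u=1/s'$ and $D=(1-a)(1-u)=2\epsilon^*$. Since $a+u\ge1$, we have $D\le ua$. Choose $k$ so large that
\[
e:=\frac{(k-1)D-a}{2k}>\epsilon .
\]
Note that $2e<D\le\min\{ua,1-a\}$.

The ring has machines $M_0,\dots,M_{2k-1}$ and jobs $J_0,\dots,J_{2k-1}$, with indices modulo $2k$. Machine $M_t$ has speed $s_t=1$ for even $t$, and $s_t=1/u$ for odd $t$. Job $J_t$ has length $p_t=a$ if $t$ is even or $t=2k-1$, and $p_t=1$ otherwise. For $t\neq0$, the list of $M_t$ is $(J_{t-1},J_t)$. The list of $M_0$ is $(J_{2k-1},w,J_0)$, where $w$ is an extra job of length $1$. An extra machine $M'$, of speed $1$ and release time $r_0+e$, lists only $w$.

Put $\lambda_0=r_0+a$, and $\lambda_t=r_t$ for $t\ne0$. We choose the release times so that
\begin{equation}\label{eq:ring}
r_{t+1}+p_t/s_{t+1}=\lambda_t+p_t/s_t+e\qquad\text{for all }t.
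\end{equation}
These equations can be solved for any value of $r_0$, because the increments around the ring add up to
\[
a+2ke+\sum_t p_t\Big(\frac1{s_t}-\frac1{s_{t+1}}\Big)=a+2ke-(k-1)D=0 .
\]

Suppose that there is an additive $\epsilon$-NE. Let $x_t=0$ if $J_t$ is on $M_t$, and $x_t=1$ if it is on $M_{t+1}$. By~\eqref{eq:ring} and $e>\epsilon$, we have $x_t=0$ if $J_t$ would start on $M_t$ at time at most $\lambda_t$, and $x_t=1$ if it would start there at time at least $\lambda_t+2e$.

For $t\ne0$, this start time is $\lambda_t$ if $x_{t-1}=0$, and at least $\lambda_t+ua$ otherwise. Hence $x_t=x_{t-1}$, and so $x_{2k-1}=x_0$. We distinguish two cases on $M_0$.
\begin{enumerate}
\item $x_{2k-1}=0$. Then $w$ prefers $M_0$ by $e$, so it is on $M_0$. Job $J_0$ would start at $r_0+1\ge\lambda_0+2e$, and $x_0=1$.
\item $x_{2k-1}=1$. Then $w$ prefers $M'$ by $a-e\ge e$, so it is on $M'$. Job $J_0$ would start at $\lambda_0$, and $x_0=0$.
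\end{enumerate}
Both cases are contradictory. Every sufficiently large real is a sum of numbers from $[a,1]$, so Lemma~\ref{lem:convert} completes the proof when $r_0$ is large.
\end{proof}

If $a+u<1$ in the above notation, we can apply the theorem to smaller intervals. If $a,u\le1/2$, raise both to $1/2$. Otherwise, raise the smaller one until $a+u=1$. In either case $D$ shrinks by a factor of at most $4$. Hence, for all intervals, the additive threshold lies between $\epsilon^*/4$ and $\epsilon^*$.

\subsection{Multiplicative Approximation}
To exclude every factor below $\rho$, we need a job on a slow machine that sees an almost empty fast machine. Once the job moves there, the fast machine has to fill up ahead of it.

\begin{theorem}\label{thm:mult}
For all $1\le\alpha<\rho\le6/5$, there is a game with speeds in $\{1,\rho\}$ that has no $\alpha$-NE. Hence, for $\rho\le 6/5$, the threshold of the games with speed ratio at most $\rho$ is exactly $\rho$.
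\end{theorem}
\begin{proof}
Call machines of speed $1$ \emph{slow} and machines of speed $\rho$ \emph{fast}. We start with a slow machine $I$ whose list begins with a job $d$ of length $1$. Let $x=1$ if $d$ is on $I$, and $x=0$ otherwise.

We then add machines and jobs. Each new job is appended to the lists of exactly two machines, so its costs depend only on $x$ and on earlier jobs. It is \emph{forced} to one of the two machines if its cost on the other is at least $\rho$ times as large. The construction is a \emph{circuit} if, for both values of $x$, every job is forced to some machine once the earlier jobs have been placed where they are forced. By induction, every $\alpha$-NE uses this placement. In this placement, every job of the circuit plays an exact best response.

A \emph{signal of type $(l,h)$}, where $0<l<h$, is a machine whose release time plus total duration of assigned jobs is $l$ for one value of $x$ and $h$ for the other. It is \emph{positive} if $h$ corresponds to $x=1$, and \emph{negative} otherwise. Its \emph{contrast} is $h/l$. A \emph{pair} consists of a positive and a negative signal of the same type and speed.

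The first claim provides three gadgets. Each of them uses up its inputs and leaves all other signals unchanged.

\begin{claim}\label{cl:gadgets}
A circuit can be extended in each of the following ways.
\begin{enumerate}
\item \emph{Swap.} If $h<h'\le5(h-l)$, a pair of type $(l,h)$ yields a pair of type $(h,h')$ of the same speed.
\item \emph{Merge.} If $\rho l<l'<h/\rho$, sufficiently many slow signals of type $(l,h)$ and equal sign yield a fast signal of type $(l',h/\rho)$ and that sign.
\item \emph{Stretch.} If $h>\rho^2l$, a fast signal of type $(l,h)$ yields a slow signal of the same sign and of type $\big(\rho l,\ \rho(h-l)/(\rho^2-1)\big)$.
\end{enumerate}
\end{claim}
\begin{proof}
For Swap, append a job of duration $h'-l$ to both machines. Its cost is $h'$ on the machine that is at $l$, and $h'+h-l\ge\frac65h'$ on the other. It is forced to the former, after which the two machines are at $h'$ and $h$.

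For Merge, take $k$ inputs, where $k$ is so large that $q=(h-\rho l')/k$ satisfies $\rho(l+q)\le l'$. Add a fast machine with release time $l'$. For each input, append a job of length $q$ to that input and to the new machine. Every cost on the new machine lies in $(l',h/\rho]$. If the inputs are at $l$, each job has cost $l+q$ on its input and is forced to it. If they are at $h$, all $k$ jobs are forced to the new machine, which then finishes at $l'+kq/\rho=h/\rho$.

For Stretch, let $q=(h-\rho^2l)/(\rho^2-1)$. Append a job of length $\rho q$ to the input and to a new slow machine with release time $\rho l$. Its cost on the new machine is $\rho(l+q)=\rho(h-l)/(\rho^2-1)$. Its cost on the input is either $l+q$ or $h+q=\rho^2(l+q)$. It is forced to the input in the first case, and to the new machine in the second.
\end{proof}

We say that contrast $c$ is \emph{available} on slow (fast) machines if, for every finite sequence $h_1,\dots,h_k>0$, some circuit contains $k$ disjoint slow (fast) pairs, of types $(h_t/c,h_t)$.

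\begin{claim}\label{cl:seed}
Contrast $3$ is available on slow machines.
\end{claim}
\begin{proof}
Choose integers $n_t\ge0$ such that the numbers $\delta_t=h_t/(225\cdot3^{n_t})$ satisfy $\delta_k\le1/11$ and $\delta_t\le\delta_{t+1}/15$ for $t<k$. For $t=1,\dots,k$ we do the following, with $\delta=\delta_t$.

Add slow machines $A$, $B$ and $E$ with release times $2\delta$, $6\delta$ and $3.8\delta$. Append a job $u$ of length $4\delta$ to $I$ and $A$, then a job $v$ of length $3\delta$ to $I$ and $B$, and then a job $w$ of length $7\delta$ to $A$ and $E$.
\begin{enumerate}
\item Let $x=0$. The earlier jobs on $I$ have total length $7\sum_{t'<t}\delta_{t'}\le\delta/2$. Job $u$ is forced to $I$ (at most $4.5\delta$ against $6\delta$), and so is $v$ (at most $7.5\delta$ against $9\delta$). Job $w$ is forced to $A$ ($9\delta$ against $10.8\delta$). So $A$ is at $9\delta$ and $B$ is at $6\delta$.
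\item Let $x=1$. The costs of $u$ and $v$ on $I$ exceed $1>\frac65\cdot9\delta$, so they are forced to $A$ and $B$. Job $w$ is forced to $E$, since $13\delta>\frac65\cdot10.8\delta$. So $A$ is at $6\delta$ and $B$ is at $9\delta$.
\end{enumerate}
Thus $A$ and $B$ form a pair. In units of $\delta$, four Swaps change its type as follows:
\[
(6,9)\to(9,15)\to(15,30)\to(30,75)\to(75,225).
\]
A Swap also turns type $(l,3l)$ into $(3l,9l)$. After $n_t$ more Swaps, the type is $(h_t/3,h_t)$.
\end{proof}

\begin{claim}\label{cl:contrast}
Arbitrarily large contrasts are available on fast machines.
\end{claim}
\begin{proof}
The gadgets are invariant under scaling, and availability supplies any finite number of inputs. Hence, by Merge, if $c$ is available on slow machines, then every $c'\in(1,c/\rho^2)$ is available on fast machines. By Stretch, if $c>\rho^2$ is available on fast machines, then $(c-1)/(\rho^2-1)$ is available on slow machines.

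Since $3/\rho^2>2$, Claim~\ref{cl:seed} makes contrast $2$ available on fast machines. The Swaps $(1,2)\to(2,5)\to(5,15)$ raise it to $3$. Now let $c\ge3$ be available on fast machines. We have $\rho^2(\rho^2-1)\le0.6336<7/11$, so Stretch followed by Merge makes $c'=\frac{11}7(c-1)$ available on fast machines. As $c'-\frac{11}4=\frac{11}7\big(c-\frac{11}4\big)$, repeating this step gives unbounded contrasts.
\end{proof}

To conclude, take a contrast $c$ from Claim~\ref{cl:contrast} with $1/c+1/\rho<1/\alpha$, and a circuit with a negative fast signal $F$ of type $(1/c,1)$. Append $d$ to the list of $F$. This does not affect the jobs of the circuit.

Suppose that there is an $\alpha$-NE. If $d$ is on $I$, it pays $1$ and would pay $1/c+1/\rho<1/\alpha$ on $F$. If $d$ is on $F$, it pays $1+1/\rho>\alpha$ and would pay $1$ on $I$. Both cases are impossible. The theorem follows from Lemma~\ref{lem:convert} and Theorem~\ref{thm:upper}.
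\end{proof}

\section{Lower Bounds for Arbitrary Speeds and Unrelated Machines}
In both constructions of this section, a job $d$ chooses between two identical traps. Whichever it selects, its presence displaces jobs behind it, and these cause other jobs to arrive ahead of it.

\begin{theorem}\label{thm:related}
For every $1\le\alpha<11/8$, there is a game on related machines that has no $\alpha$-NE.
\end{theorem}
\begin{proof}
Let $\gamma=11/8$. In this proof, a job is forced to a machine if its alternative costs at least $\gamma$ times as much.

A trap has a main machine $B$ with speed $1$, release time $1/11$, and list $(f_1,\dots,f_k,d,g)$. Job $d$ has length $1$, and the jobs $f_i$ are defined below. Job $g$ has length $1/22$. It also heads the list of a machine $R$ of speed $2/33$, where its duration is $3/4$. Let $x=1$ if $g$ is on $R$, and $x=0$ otherwise.

A \emph{flag of height $h$} is a machine with release time $0$ whose first job has duration $h$ and, in every $\alpha$-NE, is on that machine exactly when $x=1$. Thus $R$ is a flag of height $3/4$.

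\begin{claim}\label{cl:split}
A flag of speed $s$ and height $h$ can be split into a flag of speed $8s/11$ and height $7h/88$, and a flag of speed $11s/16$ and height $16h/11$.
\end{claim}
\begin{proof}
Append two jobs to the flag, with durations $7h/121$ and $h$ on it. Each also heads the list of a new machine. These machines have speeds $8s/11$ and $11s/16$, so the costs there are $7h/88$ and $16h/11$.

If $x=0$, the jobs are forced in turn to the old flag, where their costs $7h/121$ and $128h/121$ are smaller by exactly the factor $\gamma$. If $x=1$, the first job has cost more than $h$ on the old flag, and is forced to leave. The second then has cost $2h=\gamma\cdot16h/11$, and is also forced to leave.
\end{proof}

Split $R$ repeatedly to obtain a complete binary tree of depth $8t$. Select the leaves whose path from the root takes the first branch exactly $t$ times. Their number is $k=\binom{8t}{t}\ge(8^8/7^7)^t/(8t+1)$. Moreover,
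\[
\frac7{88}\Big(\frac{16}{11}\Big)^7>1.09
\qquad\text{and}\qquad
\frac{8^8}{7^7}\cdot\frac8{11}\Big(\frac{11}{16}\Big)^7>1.07 .
\]
By the first inequality, the selected leaves have height at least $3/4$. By the second, their total speed $S$ tends to infinity with $t$. Fix $t$ such that $S\ge7$.

If the $i$-th selected leaf has speed $s_i$, give $f_i$ the length $\frac9{22}s_i/S$ and append it to that leaf. The jobs $f_i$ have total length $9/22$, so their costs on $B$ always lie in $(1/11,1/2]$.

Consider an $\alpha$-NE. If $x=0$, the cost of $f_i$ on its leaf is at most $9/154<1/(11\gamma)$, so it is on the leaf. If $x=1$, that cost exceeds $3/4>\gamma/2$, so $f_i$ is on $B$. Hence the cost of $d$ on $B$ is $12/11$ if $x=0$, and $3/2$ if $x=1$.

If $d$ is not on $B$, the cost of $g$ on $B$ is at most $1/2+1/22=(3/4)/\gamma$, so $x=0$. If $d$ is on $B$, this cost exceeds $12/11>\gamma\cdot3/4$, so $x=1$.

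Now take two copies of the trap that share only $d$. In an $\alpha$-NE, job $d$ pays $3/2$ on the main machine it selects, and would pay $12/11$ on the other. The ratio is $11/8>\alpha$, a contradiction. Lemma~\ref{lem:convert} completes the proof.
\end{proof}

On unrelated machines, traps can be used to build stronger traps.

\begin{theorem}\label{thm:unrelated}
For every $1\le\alpha<2$, there is a game on unrelated machines that has no $\alpha$-NE.
\end{theorem}
\begin{proof}
We may assume that $\alpha>1$. For now, we allow durations equal to $0$.

A \emph{trap of strength $y$} is a restricted game without release times that has a distinguished main machine. The list of this machine has a position for an outside job of duration $1$, the \emph{guest}. Whenever all the trap's own jobs are $(\alpha,0)$-stable, we require the following.
\begin{itemize}
\item If the guest is absent, the total duration of the jobs on the main machine is $0$.
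\item If the guest is present, it pays $y$.
\end{itemize}
A machine with no jobs of its own is a trap of strength $1$. Fix a rational $\kappa$ with $1<\kappa<4/\alpha^2$.

\begin{claim}\label{cl:trap}
If there is a trap of strength $y$, where $1\le y\le\alpha$, then there is one of strength $\kappa y$.
\end{claim}
\begin{proof}
Let $\xi=\kappa y-1$ and $\tau=\alpha^2/y>1$. We have $\kappa y(\alpha^2-y)\le\kappa\alpha^4/4<\alpha^2$, which rearranges to $(\tau-1)\xi<1$. Choose $k$ so that $\delta=\xi/k<1-(\tau-1)\xi$. For $1\le t\le k$,
\[
\tau t\delta\le t\delta+(\tau-1)\xi<1+(t-1)\delta .
\]
Hence there are rational numbers $c_t$ with
\begin{equation}\label{eq:trap}
yc_t>\alpha t\delta\qquad\text{and}\qquad \alpha c_t<1+(t-1)\delta .
\end{equation}

The new main machine $B$ has the list $(f_1,\dots,f_k,\text{guest},g_1,\dots,g_k)$. On $B$, each $f_t$ has duration $\delta$ and each $g_t$ has duration $0$. For every $t$, take a copy of the given trap, multiply all its durations by $c_t$, and call its main machine $B_t$. Job $g_t$ is the guest of this copy, with duration $c_t$. Job $f_t$ is appended to the list of $B_t$ with duration $0$, where it delays nobody.

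Suppose that all jobs other than the guest of $B$ are $(\alpha,0)$-stable. If $g_t$ is on $B_t$, then $f_t$ has cost at least $yc_t$ on $B_t$ and at most $t\delta$ on $B$, so it is on $B$ by~\eqref{eq:trap}. Otherwise, $f_t$ has cost $0$ on $B_t$ and positive cost on $B$, so it is on $B_t$. Thus exactly one of $f_t$ and $g_t$ is on $B$.
\begin{enumerate}
\item The guest is absent. Suppose that some $f_t$ is on $B$, and take the largest such $t$. Then $g_t$ pays $yc_t$ on $B_t$, and would pay at most $t\delta$ on $B$, contrary to~\eqref{eq:trap}. So the total duration on $B$ is $0$.
\item The guest is present. Suppose that some $g_t$ is on $B$, and take the smallest such $t$. Then $g_t$ pays at least $1+(t-1)\delta$, and would pay $c_t$ on $B_t$, contrary to~\eqref{eq:trap}. So all $f_t$ are on $B$, and the guest pays $1+k\delta=\kappa y$.\qedhere
\end{enumerate}
\end{proof}

By Claim~\ref{cl:trap}, there is a trap of strength $y>\alpha$. Take two copies with a common guest $d$. In an $\alpha$-NE, job $d$ would pay $y$ in the copy it selects and have cost $1$ in the other. So no $\alpha$-NE exists.

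There are finitely many profiles, and each has a job and a machine with $C_i(\sigma)>\alpha C_i(j,\sigma)$. These strict inequalities persist when the zero durations are replaced by a sufficiently small positive number. Finally, we complete the lists as described after Lemma~\ref{lem:convert}.
\end{proof}

\section{Hardness of Deciding Approximate Equilibrium Existence}
In this section we turn each of the four examples into a gap reduction.

\begin{theorem}\label{thm:hard}
Fix rational parameters that satisfy the assumptions of Theorem~\ref{thm:add}, \ref{thm:mult}, \ref{thm:related} or~\ref{thm:unrelated}. In the corresponding class, it is NP-hard to distinguish games that have an NE from games that have no $\alpha$-NE (for Theorem~\ref{thm:add}, no additive $\epsilon$-NE). In particular, deciding whether such an approximate equilibrium exists is NP-complete.
\end{theorem}
\begin{proof}
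A profile can be checked in polynomial time. For hardness, we use that satisfiability is NP-complete when every clause has at most three literals and every variable occurs at most three times~\cite{Tovey}. After eliminating the variables that occur with only one sign, every literal occurs at most twice.

The reductions have a common form. For every variable there is a job that heads the lists of two machines, one for each literal, and has the same cost on both. A literal is \emph{false} if the variable job is on its machine. For every clause there is a copy of the restricted example. One job of this copy receives an \emph{escape machine} for each literal of the clause. We ensure two properties.
\begin{enumerate}
\item[(A)] In an approximate equilibrium, this job does not use the escape machine of a false literal.
\item[(B)] Every satisfying assignment extends to an NE.
\end{enumerate}
If the formula is unsatisfiable, then by~(A) an approximate equilibrium would induce one in the copy of an unsatisfied clause, which is impossible. Together with~(B) and Lemma~\ref{lem:convert}, which adds polynomially many jobs, this proves the theorem.

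\smallskip\noindent\emph{Theorem~\ref{thm:add}.}
Variable jobs have length $1$. Literal machines have speed $1$ and release time $r_0-a-e$. Append two jobs of length $a$ to every literal machine. Each of them also heads the list of its own escape machine, of speed $1$ and release time $r_0$. If the literal is true, both jobs prefer the literal machine by at least $e$. If it is false, both prefer their escape machines by at least $1-a-e\ge e$.

Give every occurrence of the literal one of these two escape machines, and append the job $w$ of its clause to it. The cost of $w$ there is $r_0+1$ if the literal is true, and $r_0+1+a$ if it is false. The latter exceeds its cost on $M'$ by at least $e$, which gives~(A). For~(B), place the jobs of length $a$ on the machines they prefer, each $w$ on the escape machine of a true literal, and each $J_t$ on $M_t$.

\smallskip\noindent\emph{Theorem~\ref{thm:mult}.}
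Variable jobs have length $1$, and literal machines are slow. For each variable, use one of its two machines as the machine $I$ of a circuit. This circuit provides, for every occurrence of the variable, a fast signal of type $(1/c,1)$ that is at $1/c$ exactly when the literal is true. It has constant size. The signal serves as the escape machine, and the job $d$ of the clause is appended to it.

For a false literal, the cost of $d$ there is $1+1/\rho>\alpha$, while its cost on its own machine $I$ is $1$. This gives~(A). For~(B), place $d$ on the escape machine of a true literal, where it has its least possible cost $1/c+1/\rho$. Place all circuit jobs where they are forced.

\smallskip\noindent\emph{Theorems~\ref{thm:related} and~\ref{thm:unrelated}.}
Both examples have an NE once $d$ is removed. In the first, it is the forced placement with $x=0$ in both traps. In the second, place every $g_t$ on $B$ and every $f_t$ on $B_t$, at all levels of the recursion. Before the zero durations are perturbed, every job then pays $0$ and has a positive alternative. The profile therefore remains an NE after a small perturbation.

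The costs of $d$ on its two main machines always lie in $[1,\Lambda]$ for some constant $\Lambda$. The literal machines themselves serve as escape machines. On them, the variable job has duration more than $\alpha\Lambda$, and is followed by the jobs $d$ of the at most two clauses that contain the literal, in the order of the clauses. These jobs have duration $1/2$, which for related machines means speed $2$. Property~(A) is immediate. For~(B), use the above NE in every copy, and let the jobs $d$ choose their best escape machines in order. Each pays at most $1$, so none prefers a main machine.
\end{proof}

\section{Conclusion and Open Problems}
We measured how much stability is lost when a game leaves the classes of equal speeds and equal lengths. The greedy guarantee is exactly optimal in the multiplicative sense for speed ratios up to $6/5$, and in the additive sense when $a/b+s/s'\ge1$. Without restrictions on the speeds, no factor below $11/8$ can be guaranteed, and on unrelated machines no factor below $2$ can. Several questions remain.
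\begin{itemize}
\item We did not determine the threshold for speed ratios above $6/5$, or for unrelated machines. What is the largest $\rho$ for which the threshold equals $\rho$?
\item When $a/b+s/s'<1$, our additive bounds differ by a factor of up to $4$. Can Algorithm~\ref{alg} be improved in this range?
\item Our tight examples need more and more machines as the error approaches the threshold, whereas two related machines always admit an NE~\cite{RST}. What are the thresholds for a fixed number $m\ge3$ of machines?
\end{itemize}

\end{document}
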